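\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof:}\hskip10pt}
\def\qed{\hfill$\Box$\medskip}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{A joint Baldi--Bryc theorem with compact level sets in place of exponential tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

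\begin{abstract}
Gamboa, Nagel and Rouault merged the theorems of Baldi and Bryc into a large deviation principle (LDP) for a pair $(X_n,Y_n)$. Besides a condition on exposed points, they assume that both sequences are exponentially tight and that the limiting generating function splits into two terms. We keep the first condition and remove the splitting. On a large class of spaces we also replace tightness by a property of the limit alone: the two marginal conjugates have compact level sets. For $Y_n$, we prove that on any separable metric space Bryc's lemma holds with no tightness assumption, the rate function being possibly not good. For $X_n$, the generating function must converge on a suitable open convex neighbourhood of the origin. The result then holds in weak$^*$ duals and in spaces of measures on a Polish space, with the weak or the $\tau$-topology. In a Banach space with an unconditional basis and its weak topology, it holds if and only if the space does not contain $c_0$.
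\end{abstract}

\section{Introduction}

In \cite{addendum}, Gamboa, Nagel and Rouault derive a LDP for a pair $(X_n,Y_n)$ from the limit
\begin{equation}\label{limit}
\Lambda(\theta,\varphi)=\lim_{n\to\infty}\frac1n\log\E\exp\big(n\la\theta,X_n\ra+n\varphi(Y_n)\big),
\end{equation}
where $\theta$ is linear and $\varphi$ is bounded and continuous. Their result, recalled in Theorem \ref{GNR}, combines the theorems of Baldi \cite{baldi} and Bryc \cite{bryc} and completes a proof in \cite{sumrules}. It requires that $\Lambda(\theta,\varphi)=G(\theta)+J(\varphi)$ and that both sequences be exponentially tight.

We show that on the usual state spaces no tightness estimate is needed, because the existence of the limit already controls the mass which escapes to infinity. On a separable metric space, $(Y_n)$ satisfies a full LDP if and only if Bryc's limit exists for every $\varphi$ (Theorem \ref{newBryc}). Theorem \ref{newBaldi} is the linear counterpart, for the spaces and the domains listed in condition (S) below. With these two results we prove a joint LDP (Theorem \ref{main}) in which $\Lambda$ need not split, and in which, on these spaces, tightness may be replaced by compactness of the level sets of the marginal conjugates. It contains the theorem of \cite{addendum}. In the split case the new condition is also necessary for a LDP with a good rate function (Corollary \ref{iff}). An assumption on exposed points, in the variable $x$ only, is retained.

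Several versions of Bryc's lemma without exponential tightness are known; see Bell and Bryc \cite{bellbryc}, Comman \cite{comman03,comman08}, and Kupper and Zapata \cite{kz}. They deal with nets or with abstract functionals, and they put another hypothesis in its place, such as a continuity property of $J$ or the covering condition of \cite[Proposition 2]{comman08}. For nets some such hypothesis is unavoidable. To our knowledge it has not been observed that sequences need none. In the linear case, Dawson and G\"artner \cite{dg} avoid tightness by working in an algebraic dual and assuming that the conjugate is infinite outside the state space. For measures, one may instead assume that $G$ is continuous along sequences decreasing to zero, see \cite{wu}. Here we deduce the assumption of \cite{dg} from the behaviour of the conjugate on the state space itself. The extensions of Baldi's theorem to general test functions by Akian, Gaubert and Kolokoltsov \cite{akg} and by Zapata \cite{zapata} need no splitting, but they use tightness. The joint LDPs of Chaganty \cite{chaganty} and Biggins \cite{biggins} start from LDPs for conditional laws.

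Our method comes from measure theory. Theorem \ref{newBryc} is an analogue of A.~D.~Alexandrov's theorem on the weak sequential completeness of spaces of measures, and the use of Baire's theorem is modelled on Saks' proof of the Vitali--Hahn--Saks theorem (see Sections 8.7 and 4.6 of \cite{bogachev}).

Section \ref{class} collects known results. The two marginals are treated in Section \ref{marginals} and the pair in Section \ref{general}, which ends with counterexamples. Section \ref{appli} gives an application to spectral measures.

Throughout, $\X$ is a real vector space with dual $\X^*$, and it carries the weak topology $\sigma(\X,\X^*)$, assumed Hausdorff. The space $\Y$ is completely regular and Hausdorff, as is any Hausdorff topological vector space, and $C_b(\Y)$ is its space of bounded continuous real functions. The variables $Y_n$ are Borel measurable and all the $\la\theta,X_n\ra$ are measurable. If an event is not measurable, upper bounds refer to its outer probability and lower bounds to its inner probability. All LDPs have speed $n$. A rate function is lower semicontinuous, and it is good if its level sets are compact. We write
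\[
\ex(u_n)=\limsup_{n\to\infty}\frac1n\log u_n ,
\]
so that $\ex(u_n+v_n)=\max\{\ex(u_n),\ex(v_n)\}$. Finally, $\theta\in\X^*$ \emph{exposes} $x$ for a function $F$ if $F(x)$ is finite and $x$ is the only minimizer of $F-\la\theta,\cdot\ra$. For $D\subset\X^*$, we denote by $D_+$ the set of $\theta\in D$ such that $\gamma\theta\in D$ for some $\gamma>1$.

\section{Some known results}\label{class}

Given $G:D\to\R$ and $J:C_b(\Y)\to\R$, put
\begin{equation}\label{conj}
G^*(x)=\sup_{\theta\in D}\{\la\theta,x\ra-G(\theta)\},\qquad
\I_Y(y)=\sup_{\varphi\in C_b(\Y)}\{\varphi(y)-J(\varphi)\}.
\end{equation}
The statement to be improved is Theorem 3.1 of \cite{addendum}.

\begin{thm}[Gamboa, Nagel, Rouault]\label{GNR}
Consider the following assumptions.
\begin{enumerate}
\item[(a)] For $\theta\in D$ and $\varphi\in C_b(\Y)$, the limit \eqref{limit} exists and equals $G(\theta)+J(\varphi)$.
\item[(b)] Each $x$ with $G^*(x)<\infty$ is the limit of a sequence of points $x_k$, exposed for $G^*$ by elements of $D_+$, such that $G^*(x_k)\to G^*(x)$.
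\end{enumerate}
If they hold and if $(X_n)$ and $(Y_n)$ are exponentially tight, then $(X_n,Y_n)$ satisfies the LDP with the good rate function $G^*(x)+\I_Y(y)$.
\end{thm}

Moving a constant from $J$ to $G$, we may and do assume $J(0)=0$. The next lemma is the local part of Bryc's lemma, cf.\ \cite[Section 4.4]{dz}.

\begin{lem}\label{local}
Let $\nu_n$ be Borel measures on $\Y$ such that $J(\varphi)=\lim_n\frac1n\log\int e^{n\varphi}d\nu_n$ exists in $\R$ for all $\varphi\in C_b(\Y)$, and let $y\in\Y$.
\begin{enumerate}
\item[(i)] For every open $V\ni y$, $\ \liminf_n\frac1n\log\nu_n(V)\ge-\I_Y(y)$.
\item[(ii)] If $a<\I_Y(y)$, there is an open $V\ni y$ with $\ex(\nu_n(V))\le-a$.
\end{enumerate}
\end{lem}

\proof
For (i), take $\chi:\Y\to[0,1]$ continuous, equal to $1$ at $y$ and to $0$ outside $V$. For $m>0$,
\[
-\I_Y(y)\le J(m(\chi-1))\le\max\Big\{\liminf_n\frac1n\log\nu_n(V),\,J(0)-m\Big\},
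\]
and we let $m\to\infty$. For (ii), choose $\varphi$ such that $V=\{\varphi-J(\varphi)>a\}$ contains $y$ and apply Chebyshev's inequality.
\qed

\begin{thm}[Baire]\label{Baire}
On a nonempty completely metrizable space, a real function which is the pointwise limit of a sequence of continuous functions has a point of continuity.
\end{thm}

We also need four facts from functional analysis. The dual of a Banach space $E$ is written $E'$.
\begin{enumerate}
\item[(F1)] A real convex function on an open convex subset of $E$, if locally bounded above, is locally Lipschitz and has a subgradient in $E'$ at each point. If $E'$ is separable, it is Fr\'echet differentiable on a dense set (Asplund). A continuous convex function on $E$ which is bounded below has subgradients of arbitrarily small norm (Br\o ndsted--Rockafellar). See \cite[Chapters 1--3]{phelps}.
\item[(F2)] Let $T$ be Polish and $\xi\in C_b(T)'$. Suppose that for each $\eps>0$ there is a compact $K$ such that $|\xi(h)|\le\eps\|h\|$ whenever $h=0$ on $K$. Then $\xi$ is given by a finite signed measure \cite[Theorem 7.10.6]{bogachev}.
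\item[(F3)] Let $m$ be a finite measure. Each $\xi\in L^\infty(m)'$ is a sum $x+\xi_s$, where $x\in L^1(m)$ and where there are sets $A$ of arbitrarily small measure with $\xi_s(h)=\xi_s(h\one_A)$ for all $h$ \cite{yh}.
\item[(F4)] If a Banach space has an unconditional basis and no subspace isomorphic to $c_0$, the natural pairing identifies it with the dual of the closed span of its coordinate functionals (James; see \cite[1.b.4 and 1.c.10]{lt}).
\end{enumerate}
Facts (F2) and (F3) extend to $\R^d$-valued functions coordinate by coordinate.

\section{The two marginals without tightness}\label{marginals}

We start with $(Y_n)$, under the following condition.
\begin{enumerate}
\item[(P)] $\Y$ is paracompact, and every open cover of $\Y$ has a countable subfamily whose union contains each $Y_n$ almost surely.
\end{enumerate}
It holds for all sequences if $\Y$ is separable metrizable, or more generally Lindel\"of. It also holds on any metrizable space if each $Y_n$ is separably valued.

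\begin{thm}\label{newBryc}
Assume (P). The sequence $(Y_n)$ satisfies the full LDP if and only if
\[
J(\varphi)=\lim_{n\to\infty}\frac1n\log\E e^{n\varphi(Y_n)}
\]
exists for every $\varphi\in C_b(\Y)$. The rate function is then $\I_Y$; it need not be good.
\end{thm}

\proof
The necessity is Varadhan's lemma. For bounded $\varphi$ it does not use goodness, since finitely many closed sets $\{j\eps\le\varphi\le(j+1)\eps\}$ cover $\Y$. Conversely, suppose that the limits exist. The lower bound is Lemma \ref{local}(i). Let $F$ be closed and $0<a<\inf_F\I_Y$. We have to show that $\ex(\PP(Y_n\in F))\le-a$.

By Lemma \ref{local}(ii), $\Y$ is covered by $F^c$ and by open sets $V$ with $\ex(\PP(Y_n\in V))\le-a$. By paracompactness this cover has a locally finite open refinement $(U_i)$, and there is an open cover $(W_i)$ with $\overline{W_i}\subset U_i$. Apply (P) to $(W_i)$ and discard the sets which do not meet $F$. There remains a countable set $S$ of indices such that, almost surely, $Y_n\in F$ implies $Y_n\in\bigcup_{i\in S}W_i$. For $i\in S$ the set $U_i$ is not contained in $F^c$, so
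\begin{equation}\label{small}
\ex(\PP(Y_n\in U_i))\le-a .
\end{equation}
Since $\Y$ is normal, there are continuous $\chi_i:\Y\to[0,1]$, equal to $1$ on $W_i$ and to $0$ outside $U_i$. For $A\subset S$ put
\[
\varphi_A=a\Big(\sup_{i\in A}\chi_i-1\Big),
\]
with $\sup\emptyset=0$. Local finiteness shows that $\varphi_A\in C_b(\Y)$. It also shows that, for fixed $y$, the value $\varphi_A(y)$ depends on finitely many coordinates of $A$, seen as a point of the compact metrizable space $\{0,1\}^S$. By dominated convergence, $A\mapsto\frac1n\log\E e^{n\varphi_A(Y_n)}$ is continuous. Theorem \ref{Baire} then gives a point of continuity of $A\mapsto J(\varphi_A)$.

If $A$ is finite, then
\[
\E e^{n\varphi_A(Y_n)}\le e^{-na}+\sum_{i\in A}\PP(Y_n\in U_i),
\]
so $J(\varphi_A)\le-a$ by \eqref{small}. Every neighbourhood of the point of continuity contains both finite and cofinite sets. Hence, for each $\eps>0$, there is a cofinite $A$ with $J(\varphi_A)\le-a+\eps$. As $\varphi_A=0$ on $\bigcup_{i\in A}W_i$,
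\[
\PP(Y_n\in F)\le\E e^{n\varphi_A(Y_n)}+\sum_{i\in S\setminus A}\PP(Y_n\in U_i).
\]
The last sum has finitely many terms, so $\ex(\PP(Y_n\in F))\le-a+\eps$.
\qed

On a Polish space, a sequence satisfying a LDP is exponentially tight exactly when its rate function is good \cite[Lemma 1.2.18 and Exercise 4.1.10]{dz}. So there, once $J$ exists, exponential tightness can be read off from $J$.

We turn to $(X_n)$, under the following condition.
\begin{enumerate}
\item[(S)] $\X^*$ is a Banach space $E$, the set $D\subset E$ is convex, norm open and contains $0$, and its norm closure $\overline D$ is $\sigma(E,\X)$-closed. Moreover, one of the following holds.
\begin{enumerate}
\item[(S1)] $\X=E'$.
\item[(S2)] $\X$ is the space of finite $\R^d$-valued Borel measures on a Polish space $T$, and $E=C_b(T,\R^d)$.
\item[(S3)] $\X$ is as in (S2), and $E$ is the space of bounded Borel maps $T\to\R^d$ (the $\tau$-topology).
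\item[(S4)] $\X$ is a Banach space with an unconditional basis and no subspace isomorphic to $c_0$, and $E=\X'$.
\end{enumerate}
\end{enumerate}
In (S2) and (S3), $E$ has the supremum norm. The requirement on $\overline D$ is automatic if $D=E$, and also in case (S1). That case includes $\R^d$, reflexive spaces and measures on a compact set. It is elementary and essentially contained in the approach of \cite{dg}; the work lies in the other three.

\begin{thm}\label{newBaldi}
Assume (S), and suppose that
\[
G(\theta)=\lim_{n\to\infty}G_n(\theta),\qquad G_n(\theta)=\frac1n\log\E e^{n\la\theta,X_n\ra},
\]
exists in $\R$ for all $\theta\in D$. Then
\begin{equation}\label{duality}
G(\theta)=\sup_{x\in\X}\{\la\theta,x\ra-G^*(x)\}\qquad(\theta\in D).
\end{equation}
If $G^*$ has compact level sets, which is always so in case (S1), then $\ex(\PP(X_n\in F))\le-\inf_FG^*$ for every closed $F\subset\X$.
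\end{thm}

\proof
For $\theta\in E$, let $G^{**}(\theta)$ be the right side of \eqref{duality}. Clearly $G^{**}\le G$ on $D$. Let $B$ be the closed unit ball of $E$, and fix $f\in D$.

\medskip
{\bf Local bounds}: Each $G_n$ is convex, and norm lower semicontinuous by Fatou's lemma. The sets
\[
D_N=\{\theta\in D:\ G_n(\theta)\le N\text{ for all }n\ge N\}
\]
are therefore convex and closed in $D$, and they increase to $D$. By the category theorem, one of them has an interior point $\theta_1$. Since $D$ is open, $f=\lambda\theta_1+(1-\lambda)\theta_2$ with $\theta_2\in D$ and $0<\lambda<1$. So $f$ is interior to $D_N$ for $N$ large. In particular $G$ is locally bounded above, and (F1) applies. There are thus $\gamma>1$, $N$ and $\kappa$ such that, for all small $r>0$, the ball $\B=f+rB$ satisfies $\B\cup\gamma\B\subset D_N$ and $G$ is $\kappa$-Lipschitz on $\B$.

For fixed $n\ge N$, the variables $e^{n\la\theta,X_n\ra}$, $\theta\in\B$, are bounded in $L^\gamma$, hence uniformly integrable. Together with Theorem \ref{Baire}, this gives:
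\begin{enumerate}
\item[($\star$)] Let $P$ be nonempty and completely metrizable, and let $\theta_p\in\B$ for $p\in P$. If each map $p\mapsto\la\theta_p,X_n\ra$ is continuous in probability, then $p\mapsto G(\theta_p)$ has a point of continuity.
\end{enumerate}
We shall prove in each case that
\begin{equation}\label{goal}
G\text{ has a subgradient }x\in\X\text{ at some }g\text{ with }\|g-f\|<r .
\end{equation}
Then $x$ has norm at most $\kappa$ in $E'$, and $G^*(x)=\la g,x\ra-G(g)$. So
\[
G^{**}(f)\ge G(g)+\la f-g,x\ra\ge G(f)-2\kappa r,
\]
and \eqref{duality} follows as $r\to0$.

\medskip
{\bf Case (S1)}: Here \eqref{goal} is given by (F1). Taking $f=0$ above, we also get $G^*(x)\ge r\|x\|-N$. The level sets are thus compact, by the Banach--Alaoglu theorem.

\medskip
{\bf Case (S2)}: Fix a complete metric on $T$. For $k\ge1$, let $(\psi_{k,i})_{i\ge1}$ be a locally finite continuous partition of unity whose supports have diameter at most $1/k$. Put $R_{k,j}=\sum_{i>j}\psi_{k,i}$. For $k,l\ge1$, let $O_{k,l}$ be the set of $g$ for which there are $j\ge1$ and $t>0$ with
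\[
\|g-f\|+t<r,\qquad\sup_{h\in B}G(g+tR_{k,j}h)-G(g)<t/l .
\]
This set is open, since $G$ is Lipschitz on $\B$. We claim that it is dense in the interior of $\B$.

Let $\|g_0-f\|+2t<r$. Give $P=B^\N$ the product of the norm topologies, and for $p=(h_i)\in P$ put
\[
\theta_p=g_0+t\sum_i\psi_{k,i}h_i\in\B .
\]
Convergence in $P$ implies bounded pointwise convergence of $\theta_p$, hence convergence of $\la\theta_p,X_n\ra$. Let $(h_i)$ be the point of continuity given by ($\star$). For some $j$, the oscillation of $G(\theta_p)$ is at most $t/(2l)$ on the set of $p$ which begin with $h_1,\dots,h_j$. Taking $p=(h_1,\dots,h_j,h,h,\dots)$, we see that $g=g_0+t\sum_{i\le j}\psi_{k,i}h_i$ belongs to $O_{k,l}$. Since $\|g-g_0\|\le t$, the claim follows.

By the category theorem there is $g\in\bigcap_{k,l}O_{k,l}$. Let $\xi\in E'$ be a subgradient of $G$ at $g$, and let $\eps>0$. The subgradient inequality shows that for each $k$ there is $j$ such that $R_k:=R_{k,j}$ satisfies
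\[
|\xi(R_kh)|\le\eps2^{-k}\|h\|\qquad(h\in E).
\]
Put $u_0=1$ and $u_q=\prod_{k\le q}(1-R_k)$. Since $1-u_q=\sum_{k\le q}R_ku_{k-1}$, we have
\begin{equation}\label{cut}
|\xi(h)-\xi(u_qh)|\le\eps\|h\| .
\end{equation}
The support $C_k$ of $1-R_k$ is a finite union of sets of diameter at most $1/k$, so $K=\bigcap_kC_k$ is compact. Any sequence $s_q\in C_1\cap\dots\cap C_q$ is totally bounded, and its cluster points lie in $K$. Hence $\|u_qh\|\to0$ if $h\in E$ vanishes on $K$. For such $h$, \eqref{cut} gives $|\xi(h)|\le\eps\|h\|$. By (F2), $\xi\in\X$, which proves \eqref{goal}.

\medskip
{\bf Case (S3)}: The Borel $\sigma$-field of $T$ is countably generated, so the total variations $|X_n|(A)$ are random variables. Define a finite measure by
\[
m(A)=\sum_n2^{-n}\,\E\frac{|X_n|(A)}{1+|X_n|(T)} .
\]
Then
\[
\E\frac{|\la h,X_n\ra|}{1+|X_n|(T)}\le2^n\|h\|_{L^1(m)} .
\]
So $h\mapsto\la h,X_n\ra$ is continuous in probability for the $L^1(m)$ distance, and $G(\theta)$ depends only on the $m$-class of $\theta\in D$. We may therefore regard $\B$ as a ball of $L^\infty(m)$, on which $G$ is still convex and $\kappa$-Lipschitz. Consider the continuous convex function
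\[
\Phi(x)=\sup_{g\in\B}\{\la g,x\ra-G(g)\},\qquad x\in L^1(m).
\]
Its conjugate satisfies $\Phi^*\le G$ on $\B$. We claim that $\Phi^*(g_0)=G(g_0)$ if $\|g_0-f\|_\infty<r$.

Take $t>0$ with $\|g_0-f\|_\infty+2t<r$. The set $P=\{g:\|g-g_0\|_\infty\le t\}$ is complete for the $L^1(m)$ distance. By ($\star$), the restriction of $G$ to $P$ is continuous for this distance at some $g_1$. Given $\eta>0$, there is thus $\delta>0$ such that $|G-G(g_1)|\le\eta$ on the convex set
\[
Q=\{g\in P:\ \|g-g_1\|_{L^1(m)}\le\delta\}.
\]
Separate $Q\times\{G(g_1)-\eta\}$ from the open convex set $\{(g,s):\|g-f\|_\infty<r,\ s>G(g)\}$. The hyperplane is not vertical, because $g_1$ is interior to $\B$. We obtain a continuous affine function $\ell$ on $L^\infty(m)$ such that
\[
\ell\le G\ \text{ on }\B,\qquad\ell\ge G(g_1)-\eta\ \text{ on }Q .
\]
In particular, $\ell$ oscillates by at most $2\eta$ on $Q$. Write its linear part as $\xi=x+\xi_s$, according to (F3). If $2t\,m(A)\le\delta$ and $\|h\|_\infty\le1$, both functions $g_1\one_{A^c}+(g_0\pm th)\one_A$ belong to $Q$, so $|\xi(h\one_A)|\le\eta/t$. Apply this to the sets $A$ of (F3) and let $m(A)\to0$. We get $\|\xi_s\|\le\eta/t$, and therefore
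\[
\Phi(x)\le\sup_{g\in\B}\{\la g,x\ra-\ell(g)\}\le\la g_0,x\ra-\ell(g_0)+2r\eta/t .
\]
Moreover $2g_1-g_0\in\B$, so
\begin{align*}
\ell(g_0)=2\ell(g_1)-\ell(2g_1-g_0)&\ge2G(g_1)-2\eta-G(2g_1-g_0)\\
&\ge G(g_0)-2\eta-2\kappa t .
\end{align*}
Hence $\Phi^*(g_0)\ge G(g_0)-2\eta-2\kappa t-2r\eta/t$. Letting $\eta\to0$ and then $t\to0$ proves the claim.

Now $\Phi-\la f,\cdot\ra\ge-G(f)$. By (F1), $\Phi$ has at some $x\in L^1(m)$ a subgradient $g$ with $\|g-f\|_\infty<r$. Then
\[
\Phi(x)=\la g,x\ra-\Phi^*(g)=\la g,x\ra-G(g),
\]
so $g$ minimizes $G-\la\cdot,x\ra$ on $\B$. Choose a representative of $g$ with $\|g-f\|<r$. It is a local, hence global, minimizer of this convex function on $D$. So the measure $x\,dm$ satisfies \eqref{goal}.

\medskip
{\bf Case (S4)}: Let $Z\subset E$ be the closed span of the coordinate functionals. By (F4), $Z'=\X$ is separable. By (F1) there is $g\in f+Z$, with $\|g-f\|<r$, such that $z\mapsto G(g+z)$, $z\in Z$, has a Fr\'echet derivative $x\in\X$ at $0$. Let $\xi\in E'$ be a subgradient of $G$ at $g$. Then $\xi=x$ on $Z$.

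Fix $u\in E$. For $A\subset\N$, let $u_A$ be the composition of $u$ with the projection on the coordinates in $A$. By unconditionality, $\sup_A\|u_A\|<\infty$ and $A\mapsto\la u_A,w\ra$ is continuous on $\{0,1\}^\N$ for each $w\in\X$. For finite $A$ we have $u_A\in Z$. Given $\eps>0$, we can thus choose $t>0$ such that $g+tu_A\in\B$ for all $A$, and such that
\[
H(A):=G(g+tu_A)-G(g)-t\la u_A,x\ra
\]
is at most $\eps t$ for all finite $A$. By ($\star$), $H$ has a point of continuity, so $H(A)\le2\eps t$ for some cofinite $A$. Since $u-u_A\in Z$,
\[
t(\xi-x)(u)=t(\xi-x)(u_A)\le H(A)\le2\eps t .
\]
As $\eps$ and $u$ are arbitrary, $\xi=x$. This proves \eqref{goal}, and \eqref{duality} is now established in all cases.

\medskip
{\bf Upper bound}: Suppose that $G^*$ has compact level sets. We first show that every linear form $\xi$ on $E$ which is not given by an element of $\X$ satisfies
\begin{equation}\label{outside}
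\sup_{\theta\in D}\{\xi(\theta)-G(\theta)\}=\infty .
\end{equation}
By \eqref{duality} there is $x_0$ with $G^*(x_0)<\infty$. If $\theta\notin\overline D$, condition (S) provides $z\in\X$ with $\la\theta,z\ra>c:=\sup_D\la\cdot,z\ra$. Since $G^*(x_0+sz)\le G^*(x_0)+sc$ for $s>0$, we get $G^{**}(\theta)=\infty$.

Extend $G^*$ by $+\infty$ to the algebraic dual of $E$, endowed with pointwise convergence. The extension is convex and proper, and it is lower semicontinuous because its level sets are compact. The Fenchel--Moreau theorem gives
\[
\sup_{\theta\in\overline D}\{\xi(\theta)-G^{**}(\theta)\}=\infty .
\]
For $\theta\in\overline D$ we have $\theta/2\in D$. Also $G(\theta/2)\le G^{**}(\theta)/2$, by \eqref{duality}, convexity and $G(0)=0$. Thus $\xi(\theta/2)-G(\theta/2)\ge(\xi(\theta)-G^{**}(\theta))/2$, and \eqref{outside} follows.

Now let $F$ be closed and $a<\inf_FG^*$. Embed $\X$ in the compact space $[-\infty,\infty]^E$, and let $\xi$ belong to the closure of $F$ in that space. We claim that $\xi(\theta)-G(\theta)>a$ for some $\theta\in D$. If $\xi\in\X$, then $\xi\in F$ and this is clear. If $\xi\notin\X$ has only finite coordinates, it is linear and we use \eqref{outside}. If some $\xi(\theta)$ is infinite, then $\xi(s\theta)=+\infty$ for a real $s\neq0$ so small that $s\theta\in D$. By compactness, $F$ is covered by finitely many sets $\{\la\theta,\cdot\ra-G(\theta)>a\}$ with $\theta\in D$. Chebyshev's inequality yields $\ex(\PP(X_n\in F))\le-a$.
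\qed

\section{A general theorem}\label{general}

We can now treat the pair. Given $\Lambda$, we put $G=\Lambda(\cdot,0)$ and, when $0\in D$, $J=\Lambda(0,\cdot)$. The functions $G^*$ and $\I_Y$ are defined by \eqref{conj}.

\begin{thm}\label{main}
Let $D\subset\X^*$ be nonempty, and make the following assumptions.
\begin{enumerate}
\item The limit \eqref{limit} exists in $\R$ for all $\theta\in D$ and $\varphi\in C_b(\Y)$. Put
\[
\I(x,y)=\sup_{\theta\in D,\ \varphi\in C_b(\Y)}\{\la\theta,x\ra+\varphi(y)-\Lambda(\theta,\varphi)\}.
\]
\item Let $\mathcal F$ be the set of $(x,y)$ such that some $\theta\in D_+$ exposes $x$ for $\I(\cdot,y)$. Then $\inf_{O\cap\mathcal F}\I=\inf_O\I$ for every open $O\subset\X\times\Y$.
\item Either (S) holds and $G^*$ has compact level sets, or $(X_n)$ is exponentially tight.
\end{enumerate}
Then:
\begin{enumerate}
\item[(i)] $(X_n,Y_n)$ satisfies, with rate function $\I$, the lower bound for open sets and the upper bound for compact sets.
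\item[(ii)] Suppose that $0\in D$, (P) holds and $\I_Y$ has compact level sets, or else that $(Y_n)$ is exponentially tight. Then $(X_n,Y_n)$ satisfies the full LDP with the good rate function $\I$.
\item[(iii)] Suppose that $0\in D$, (P) holds and $\Lambda(\theta,\varphi)=G(\theta)+J(\varphi)$, with no condition on $\I_Y$. Then the upper bound holds for all products of two closed sets. If moreover $\X=\R^d$ and $G^*:\R^d\to[0,\infty]$ is continuous, the full LDP holds with rate function $\I$.
\end{enumerate}
\end{thm}

Under assumption (a) of Theorem \ref{GNR} we have $\I(x,y)=G^*(x)+\I_Y(y)$, and then (b) implies assumption 2. So Theorem \ref{GNR} is the particular case of (ii) in which $\Lambda$ splits and both sequences are exponentially tight. Without tightness it takes the following form.

\begin{cor}\label{iff}
Assume (S), (P), and (a), (b) of Theorem \ref{GNR}. Then $(X_n,Y_n)$ satisfies a LDP with a good rate function if and only if $G^*(x)+\I_Y(y)$ has compact level sets. In that case, this sum is the rate function.
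\end{cor}

\noindent{\bf Proof of Theorem \ref{main}:}\hskip10pt
Consider the following standard relaxation of exponential tightness, for a sequence $(Z_n)$.
\begin{enumerate}
\item[(T)] For each $L>0$ there is a compact $K$ such that $\ex(\PP(Z_n\notin W))\le-L$ for every open $W\supset K$.
\end{enumerate}
It follows from the upper bound for closed sets with a good rate function, by taking a level set for $K$. By assumption 3 and Theorem \ref{newBaldi}, $(X_n)$ satisfies (T). In the situation of (ii), so does $(Y_n)$, by Theorem \ref{newBryc}. These hypotheses will be used only through (T).

\medskip
{\bf Lower bound}: We localize Baldi's argument in the variable $y$. By assumption 2, it suffices to treat a neighbourhood $U\times V$ of a point $(x,y)\in\mathcal F$. Let $\theta$ expose $x$, with $\theta,\gamma\theta\in D$ and $\gamma>1$. Put
\[
c=\la\theta,x\ra-\I(x,y),\qquad d\Q_n^\theta=e^{n\la\theta,X_n\ra}\,d\PP .
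\]
Given $\delta>0$, we may assume that $V$ is open and that $U$ is a finite intersection of open half-spaces on which $\la\theta,\cdot\ra\le\la\theta,x\ra+\delta$. The definition of $\I$ gives $\sup_\varphi\{\varphi(y)-\Lambda(\theta,\varphi)\}\le-c$. So Lemma \ref{local}(i) yields
\begin{equation}\label{mass}
\liminf_{n\to\infty}\frac1n\log\Q_n^\theta(Y_n\in V')\ge c\qquad\text{for every open }V'\ni y .
\end{equation}

Let $z\ne x$. Since $\I(z,y)-\la\theta,z\ra>-c$, there are $\theta'\in D$, $\varphi\in C_b(\Y)$ and $\eps>0$ such that
\[
\la\theta,z\ra<\la\theta',z\ra+\varphi(y)-\Lambda(\theta',\varphi)+c-\eps .
\]
This inequality persists on an open neighbourhood $U_z\times V_z$ of $(z,y)$, with $U_z$ a finite intersection of open half-spaces. Consequently
\begin{equation}\label{other}
\ex\big(\Q_n^\theta(X_n\in U_z,\,Y_n\in V_z)\big)\le c-\eps<c .
\end{equation}
Choose $L$ with $G(\gamma\theta)/\gamma-(1-1/\gamma)L<c$, and let $K$ be given by (T) for $(X_n)$. Cover the compact set $K\setminus U$ by $U_{z_1},\dots,U_{z_q}$, and put
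\[
W=U\cup\bigcup_iU_{z_i},\qquad V'=V\cap\bigcap_iV_{z_i}.
\]
By H\"older's inequality,
\begin{equation}\label{far}
\ex\big(\Q_n^\theta(X_n\notin W)\big)\le G(\gamma\theta)/\gamma-(1-1/\gamma)L<c .
\end{equation}
The event $\{Y_n\in V'\}$ is contained in the union of $\{X_n\in U,Y_n\in V\}$, of $q$ events of the type \eqref{other}, and of the event in \eqref{far}. Comparing with \eqref{mass}, we find $\liminf_n\frac1n\log\Q_n^\theta(X_n\in U,Y_n\in V)\ge c$. Hence
\[
\liminf_{n\to\infty}\frac1n\log\PP(X_n\in U,Y_n\in V)\ge c-\la\theta,x\ra-\delta=-\I(x,y)-\delta .
\]
This proves the lower bound. In particular the lower semicontinuous function $\I$ is nonnegative.

\medskip
{\bf Upper bound}: Let $F$ be closed and $a<\inf_F\I$. Then $F$ is covered by the open sets
\[
H=\{(x,y):\ \la\theta,x\ra+\varphi(y)-\Lambda(\theta,\varphi)>a\},
\]
and $\ex(\PP((X_n,Y_n)\in H))\le-a$ by Chebyshev's inequality. For compact $F$, this completes the proof of (i).

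For (ii), let $K_1$ and $K_2$ be given by (T) at level $L$ for the two sequences. Cover $F\cap(K_1\times K_2)$ by finitely many sets $H_i$ as above. The open set $F^c\cup\bigcup_iH_i$ contains $K_1\times K_2$. By compactness it contains a product $W_1\times W_2$ of open sets $W_j\supset K_j$. So $\ex(\PP((X_n,Y_n)\in F))\le-\min(a,L)$, which gives the upper bound.

If $x\notin K_1$, then $x$ and $K_1$ have disjoint open neighbourhoods, and the lower bound forces $\I(x,y)\ge L$. The same holds if $y\notin K_2$. Thus $\{\I<L\}\subset K_1\times K_2$, and $\I$ is good.

\medskip
{\bf The split case}: We prove (iii). Let $F_1\subset\X$ and $F_2\subset\Y$ be closed, $a<\inf_{F_1}G^*$ and $b<\inf_{F_2}\I_Y$. For $\theta\in D$ and large $n$, normalize $\Q_n^\theta$ to a probability. Under these probabilities, (P) still holds and Bryc's limit for $Y_n$ is still $J$. Theorem \ref{newBryc} gives $\ex(\Q_n^\theta(Y_n\in F_2))\le G(\theta)-b$. With $H_\theta=\{\la\theta,\cdot\ra-G(\theta)>a\}$, it follows that
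\[
\ex\big(\PP(X_n\in H_\theta,\,Y_n\in F_2)\big)\le-a-b .
\]
The compact set given by (T) at level $L$ is covered by $F_1^c$ and finitely many $H_\theta$. Hence $\ex(\PP(X_n\in F_1,Y_n\in F_2))\le-\min(a+b,L)$, which is the bound for products.

Finally, let $\X=\R^d$, let $G^*$ be continuous, and let $F$ be closed. By (T) there is a closed ball $K$ with $\ex(\PP(X_n\notin K))\le-L$. Cover $K$ by finitely many compact sets $A_i$ on which $\min(G^*,L)$ oscillates by at most $\eps$. The projection $F_i$ of $F\cap(A_i\times\Y)$ on $\Y$ is closed, because $A_i$ is compact. Since $\I_Y\ge0$,
\[
\inf_{A_i}G^*+\inf_{F_i}\I_Y\ge\min\big(\inf_F\I,\,L\big)-\eps .
\]
Apply the bound for products to the sets $A_i\times F_i$, then let $\eps\to0$ and $L\to\infty$.
\qed

\noindent{\bf Proof of Corollary \ref{iff}:}\hskip10pt
We have $\inf G^*=0$ by \eqref{duality}, and $\inf\I_Y=0$ by Theorem \ref{newBryc}. So if the sum has compact level sets, each term has, and Theorem \ref{main}(ii) applies. Conversely, a joint LDP with a good rate function gives (T) for both sequences, by projecting its level sets. The proof above then shows that $\I=G^*+\I_Y$ is good.
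\qed

The theorem covers sequences which are not even tight. In $\X=\ell^2$, with its canonical basis $(e_i)$, take $X_n=n^{-1/2}\sum_{i\le n^2}\zeta_ie_i$, where the $\zeta_i$ are independent standard Gaussian variables. Then $G(\theta)=\|\theta\|^2/2$ on $D=\ell^2$, every point is exposed for $G^*$, and (S1) holds. Yet $\|X_n\|\to\infty$ in probability.

The following examples explain the remaining restrictions.

\medskip
{\bf Sequences and condition (P)}: Take $Y_n=n$ in $\N$ and pass to the limit along a free ultrafilter. Then $J$ exists but $\I_Y\equiv\infty$, so Theorem \ref{newBryc} is false for nets. For sequences, (P) cannot be omitted. Let $\Y$ be the Tychonoff plank $[0,\omega_1]\times[0,\omega]$ with its corner $(\omega_1,\omega)$ removed, and $Y_n=(\omega_1,n)$. Every $\varphi\in C_b(\Y)$ extends continuously to the corner \cite[8.20]{gj}. So $J$ exists, and again $\I_Y\equiv\infty$.

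\medskip
{\bf The level sets of $\I_Y$}: Let $X_n=1/n\in\R$, and let $\PP(Y_n=k)=1/(k(k+1))$ for $k\ge1$. Then $\Lambda(\theta,\varphi)=\sup\varphi$, $\I_Y\equiv0$, and $G^*$ is finite only at $0$. Assumptions 1--3 and (P) hold. But $\I=\infty$ on the closed set $\{(1/k,k):k\ge1\}$, whose probability is $1/(n(n+1))$. So compactness in (ii) and continuity in (iii) cannot be omitted.

\medskip
In the last two examples, $\Y$ is a point, $G^*(0)=0$ and $G^*=\infty$ elsewhere. So assumptions 1 and 2 hold and $G^*$ has compact level sets, but the upper bound fails.

\medskip
{\bf The domain $D$}: Take $\X=\ell^2$ and $X_n=ne_n$, and let $D$ consist of the finitely supported sequences. Then $G=0$, but $\la\theta,X_n\ra=1$ for $\theta=(1/k)_k$. Here $D$ is not open. Next take $\X=\ell^1$ and $D=\{\theta\in\ell^\infty:\limsup_k|\theta_k|<1\}$. Let $X_n=e_n$ with probability $e^{-n}$, and $X_n=0$ otherwise. Again $G=0$, but the closed set $\{\sum_kx_k\ge1\}$ has probability $e^{-n}$. Here $\overline D$ is not $\sigma(E,\X)$-closed.

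\medskip
{\bf The space $\X$}: Suppose that $\X$ contains a weakly Cauchy sequence $(z_n)$ with no limit, and put $\xi(\theta)=\lim_n\la\theta,z_n\ra$. Let $X_n=\pm z_n$ with equal probabilities, and $D=\X^*$. Then $G=|\xi|$. If $G^*(x)<\infty$, then $x$ vanishes on $\ker\xi$, so it is a multiple of $\xi$, so $x=0$. If $\xi(\theta)=2$, the closed set $\{|\la\theta,\cdot\ra|\ge1\}$ has probability one for large $n$.

Weak sequential completeness of $\X$ is therefore necessary, and it fails in any Banach space containing $c_0$. Thus, among Banach spaces with an unconditional basis, (S4) describes exactly those for which Theorem \ref{newBaldi} holds. We do not know whether weak sequential completeness is sufficient in every Banach space.

\section{Joint LDP for weighted measure and eigenvalues}\label{appli}

Let $\lambda_1,\dots,\lambda_n$ be random points of a compact metric space $T$, with a law depending on $n$. Let $\gamma_1,\gamma_2,\dots$ be independent standard exponential variables, independent of the points. Put
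\[
\tilde\mu_n=\frac1n\sum_{i=1}^n\gamma_i\delta_{\lambda_i},\qquad L_n=\frac1n\sum_{i=1}^n\delta_{\lambda_i}.
\]
When $T\subset\R$, the measure $\tilde\mu_n/\tilde\mu_n(T)$ is distributed as the spectral measure of a unitarily invariant matrix with eigenvalues $\lambda_i$. In \cite{sumrules}, $L_n$ concentrates at speed $n^2$, which is why the generating function splits. If $L_n$ deviates at speed $n$, it no longer splits in general, and Theorem \ref{GNR} does not apply to $(\tilde\mu_n,L_n)$. This gives a simple illustration of Theorem \ref{main}. For independent points see Feng \cite{feng}, and for related bootstrap schemes see Trashorras and Wintenberger \cite{tw}.

For a probability $\rho$ and a nonnegative measure $\mu$ with Lebesgue decomposition $\mu=h\rho+\mu_s$, put
\[
H_\rho(\mu)=\mu(T)-1-\int\log h\,d\rho .
\]
Set $H_\rho(\mu)=\infty$ for all other signed measures $\mu$.

\begin{prop}
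Suppose that $(L_n)$ satisfies the LDP with rate function $I$ for the weak topology. Suppose also that each $\rho$ with $I(\rho)<\infty$ is the limit of probabilities $\rho_k$ with support $T$ such that $I(\rho_k)\to I(\rho)$. Then $(\tilde\mu_n,L_n)$ satisfies the LDP with the good rate function $I(\rho)+H_\rho(\mu)$.
\end{prop}

The second hypothesis holds, for instance, if $I$ is convex and finite at one measure with support $T$.

\medskip
\proof
We use (S1) with $E=C(T)$ and $D=\{f:\max f<1\}$, so that assumption 3 is automatic. The space $\Y$ of probabilities on $T$ is compact. Integrating out the weights and applying Varadhan's lemma, we obtain
\[
\Lambda(f,\varphi)=\sup_\rho\Big\{\varphi(\rho)-\int\log(1-f)\,d\rho-I(\rho)\Big\}.
\]
The integral is a bounded continuous function of $\rho$, so it can be absorbed in $\varphi$. Therefore
\[
\I(\mu,\rho)=I(\rho)+\sup_{f\in D}\Big\{\int f\,d\mu+\int\log(1-f)\,d\rho\Big\}=I(\rho)+H_\rho(\mu).
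\]
For $\mu\ge0$, the last equality is the variational formula for relative entropy \cite[Lemma 6.2.13]{dz}, after writing $1-f=se^v$ and optimizing over $s>0$. For other $\mu$, take $f=-su$ with $u\ge0$, $\int u\,d\mu<0$, and let $s\to\infty$.

It remains to check assumption 2. Let $u$ be continuous and positive. Then $f=1-1/u\in D_+$, and for $\mu=h\rho+\mu_s\ge0$,
\[
H_\rho(\mu)-\int f\,d\mu=\int\Big(\frac hu-1-\log\frac hu\Big)d\rho+\int\frac{d\mu_s}{u}-\int\log u\,d\rho .
\]
The only minimizer is $\mu=u\rho$. So $(u\rho,\rho)\in\mathcal F$ whenever $I(\rho)<\infty$.

Now let $\I(\mu,\rho)<\infty$ and $\eps>0$. For small $\delta>0$, approximate $h+\delta$ in $L^1(\rho)$ by continuous functions bounded below by $\delta$. This gives a continuous $u>0$ with
\[
\|u-h\|_{L^1(\rho)}\le\eps,\qquad\int\log u\,d\rho\ge\int\log h\,d\rho-\eps .
\]
Let $(\psi_{k,i})_i$ be a finite partition of unity, made of nonzero continuous functions whose supports have diameter at most $1/k$. As $\rho_k$ has full support, we may define
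\[
v_k=\sum_i\frac{\int\psi_{k,i}\,d\mu_s}{\int\psi_{k,i}\,d\rho_k}\,\psi_{k,i},\qquad\mu_k=(u+v_k)\rho_k .
\]
Then $(\mu_k,\rho_k)\in\mathcal F$ for large $k$. Also $\mu_k$ converges weakly to $u\rho+\mu_s$, which is within $\eps$ of $\mu$ in total variation. Finally,
\[
\limsup_kH_{\rho_k}(\mu_k)\le\lim_k\Big(\mu_k(T)-1-\int\log u\,d\rho_k\Big)\le H_\rho(\mu)+2\eps .
\]
Since $I(\rho_k)\to I(\rho)$ and $\eps$ is arbitrary, assumption 2 holds, and Theorem \ref{main}(ii) applies.
\qed

\end{document}
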